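# A sharp ridge threshold for uniqueness of the SCAD-Ridge estimator in linear and logistic regression with standard Gaussian design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oracle theorems for concave penalties usually concern one chosen solution, or the solutions in a restricted region. We study all stationary points of the unconstrained SCAD-Ridge likelihood when $p\ge n$. We assume a well-conditioned sub-Gaussian design and a true parameter of bounded norm with $s=o(n\lambda)$ nonzero entries. The SCAD level $\lambda$ lies in order strictly between $\sqrt{\log p/n}$ and the smallest signal, and the ridge level $\gamma\to0$ satisfies a bias condition. In generalized linear models whose cumulant function has bounded second and third derivatives, the oracle ridge estimator is, with probability tending to one, the only stationary point once $\gamma\ge C\log p/(n\lambda^2)$. In linear and logistic regression with $p\ge n^{1+c}$ and a small-ball condition, it suffices that $\gamma\ge(1+\epsilon)\gamma^*$ for an explicit $\gamma^*$ of smaller order. This level is exact. For a standard Gaussian design with fixed signal norm and $p\ge n^{2+c}$, any $\gamma\le(1-\epsilon)\gamma^*$ leaves more than $e^n$ spurious strict local maximizers.

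**Keywords:** Oracle property; SCAD-Ridge penalization; Sharp threshold; Stationary points; Ultra-high dimension.

**AMS Classification:** 62J07, 62J12, 62F12.

## 1. Introduction

When variables far outnumber observations, a penalty is commonly used to select variables and estimate their effects at once. Tibshirani (1996) [14] introduced the Lasso for this purpose. The SCAD penalty of Fan and Li (2001) [4] and the MCP of Zhang (2010) [17] remove its bias but make the problem nonconvex. To handle correlated predictors, a ridge term was added to the Lasso by Zou and Hastie (2005) [19], to SCAD by Wang et al. (2010) [16], and to the MCP by Huang et al. (2016) [8].

Dong, Song and Amin (2018) [3], following Kwon and Kim (2012) [9], studied the SCAD-Ridge penalized likelihood in ultra-high dimension. They identify its maximizer over a neighbourhood of the true parameter with the oracle ridge estimator. Their condition $(C_6)$ requires the full sample Hessian to be nonsingular, which is impossible in a generalized linear model with $p>n$. Their theorem also leaves open whether other local maximizers exist.

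Other work deals with multiple solutions by restricting the competitors. Fan and Lv (2011) [5] proved optimality over unions of low-dimensional coordinate subspaces. For least squares, Zhang and Zhang (2012) [18] treated global and sparse local solutions, Liu et al. (2017) [10] treated local solutions with a good objective value, and Feng and Zhang (2019) [7] treated a class of local solutions under a restricted eigenvalue condition. Fan et al. (2014) [6] analysed the output of a particular algorithm. The oracle results in [8] use either convexity of the criterion or a bound on the model size.

The closest result is due to Loh and Wainwright (2017) [11]. They proved that the oracle estimator is the only stationary point under a side constraint $\|\theta\|_1\le R$, where $2\|\theta^*\|_1\le R\lesssim1/\lambda$. They require the concavity of the penalty to be below the curvature of the loss, and for generalized linear models they require $n\gtrsim s^3\log p$.

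We show that a vanishing ridge term gives uniqueness on all of $\mathbb R^p$. No side constraint is needed, and the SCAD shape parameter $a>2$ is arbitrary. For linear and logistic regression, under the conditions of Section 3, the critical ridge level is
$$\gamma^*=\frac{\Psi}{a^2n\lambda^2}\left\{1+\frac{2\log(p/n)}{\log(n\lambda^2/\log p)}\right\}.\tag{1.1}$$
Here $\Psi=1/4$ in the unit-variance linear model, and $\Psi=W(1/e)\approx0.2785$ in the logistic model, where $W$ is the Lambert function. We prove sufficiency for correlated sub-Gaussian designs with a small-ball property and $p\ge n^{1+c}$. We prove necessity for the standard Gaussian design with fixed signal norm and $p\ge n^{2+c}$. To our knowledge neither half was known. For comparison, when $p>n$ the criterion is concave only if $\gamma\ge1/(a-1)$, whereas $\gamma^*\to0$.

Several tools are borrowed. Sparse stationary points are compared with the oracle as in [11, 18]. Nets are combined with small-ball estimates as in Rudelson and Vershynin (2009) [13]. The lower bound uses planting, as in Achlioptas and Coja-Oghlan (2008) [1], and a second-moment calculation of the kind used for sparse regression by Reeves et al. (2019) [12].

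Section 2 sets up the model, and Section 3 gives the conditions and theorems. Section 4 evaluates the threshold, and Section 5 concludes. The lemmas are in Appendix A and the proofs of the theorems are in Appendix B.

## 2. The SCAD-Ridge model and its stationary points

Let $(x_i,Y_i)$, $i\le n$, be independent copies of $(x,Y)\in\mathbb R^p\times\mathbb R$. Given $x$, the response follows a fixed natural exponential family with density $\exp\{yt-b(t)\}$, $t\in\mathbb R$, at $t=x^T\theta^*$. The *linear model* is the Gaussian family with $b(t)=t^2/2$. The *logistic model* is the Bernoulli family with $b(t)=\log(1+e^t)$.

Let $S$ be the support of $\theta^*$, let $s=|S|$, and let $X$ be the design matrix. The quantities $p,\theta^*,\lambda,\gamma$ and the law of $x$ may depend on $n$. For $\lambda>0$ and $\gamma\ge0$, the criterion is
$$Q_n(\theta)=-nF(\theta)-n\sum_{j=1}^p\Big\{P_\lambda(|\theta_j|)+\frac\gamma2\theta_j^2\Big\},\qquad F(\theta)=\frac1n\sum_{i=1}^n\{b(x_i^T\theta)-Y_ix_i^T\theta\}.\tag{2.1}$$
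The SCAD penalty has $P_\lambda(0)=0$ and $P'_\lambda(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$, with $a>2$ fixed. We use only
$$(\lambda-t/a)_+\le P_\lambda'(t)\le\lambda\,1\{t<a\lambda\},\tag{2.2}$$
so the theorems also hold for the MCP with any fixed $a>1$.

Put $r(\theta)=(Y_i-b'(x_i^T\theta))_{i\le n}$ and $d(\theta)=X^Tr(\theta)/n-\gamma\theta$. A point $\theta$ is *stationary* if
$$d_j(\theta)=P'_\lambda(|\theta_j|)\operatorname{sgn}\theta_j\ \text{ when }\theta_j\ne0,\qquad |d_j(\theta)|\le\lambda\ \text{ when }\theta_j=0.\tag{2.3}$$
The set $\mathcal K_n$ of stationary points contains every local maximizer. The *oracle ridge estimator* $\hat\theta^0$ minimizes $F(\theta)+\gamma\|\theta\|^2/2$ over vectors supported on $S$. Its population version $\bar\theta$ is defined with $EF$ in place of $F$.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_0$ for the number of nonzero entries, and "w.h.p." for "with probability tending to one". The positive constants $c,C$ may change from line to line.

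## 3. Asymptotic properties of the stationary points

### 3.1. Regularity conditions

Let $M$ be a constant and put $T=n\lambda^2/\log p$.

$(A_1)$ $0<b''\le M$ and $|b'''|\le M$ on $\mathbb R$.

$(A_2)$ For every unit vector $v$, the variable $x^Tv$ has sub-Gaussian norm at most $M$, and $E(x^Tv)^2\ge1/M$.

$(A_3)$ $p\ge n$, $\ 0<\|\theta^*\|\le M$, $\ T\to\infty$, $\ \min_{j\in S}|\theta_j^*|/\lambda\to\infty$, and $s=o(n\lambda)$.

$(A_4)$ $\gamma\to0$, $\ \min_{j\in S}|\bar\theta_j|/\lambda\to\infty$, and $\max_{j\notin S}|Ed_j(\bar\theta)|=o(\lambda)$.

$(A_5)$ $\Pr(|x^Tv|\le t)\le Mt$ for every unit vector $v$ and every $t>0$.

Both named models satisfy $(A_1)$. Conditions $(A_2)$ and $(A_5)$ hold for centred Gaussian designs whose covariance eigenvalues are bounded away from zero and infinity. This includes the covariance $(0.9^{|i-j|})$ used in [3]. The two divergences in $(A_3)$ may be arbitrarily slow, and $s=o(n\lambda)$ holds whenever $s^2\le n\log p$. Condition $(A_3)$ implies
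$$s\lambda^2\to0,\qquad s\log p=o(n),\qquad s=o(n^{2/3}).\tag{3.1}$$

Condition $(A_4)$ limits the ridge bias. Given $(A_1)$–$(A_3)$, it holds in each of the following cases:

* $\gamma\|\theta^*\|=o(\lambda)$, which includes the choice $\gamma=o(\lambda)$ made in [3];
* $x\sim N(0,I_p)$ and $\gamma\to0$.

To see this, note that $\theta^*$ minimizes $EF$, so $\|\bar\theta\|\le\|\theta^*\|$. By $(A_1)$, $(A_2)$ and truncation of $x^T\theta$, the eigenvalues of $E\nabla^2F(\theta)$ lie in $[c,C]$ when $\|\theta\|\le M$. Hence $\|\bar\theta-\theta^*\|\le C\gamma\|\theta^*\|$, and $|Ed_j(\bar\theta)|\le C\|\bar\theta-\theta^*\|$ for $j\notin S$. This settles the first case. In the second, rotational symmetry gives $\bar\theta=(1+O(\gamma))\theta^*$, and independence gives $Ed_j(\bar\theta)=0$ for $j\notin S$.

### 3.2. Theoretical properties

The first theorem applies to every family satisfying $(A_1)$.

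**3.1. Theorem.** *Assume $(A_1)$–$(A_4)$.*

*(i) W.h.p. $\hat\theta^0$ exists, is the unique maximizer of $Q_n$ over $\mathbb R^p$, and is the only stationary point with $Q_n(\theta)\ge Q_n(0)$.*

*(ii) There is $C_0=C_0(M,a,b)$ such that $\gamma\ge C_0/T$ implies $\Pr(\mathcal K_n=\{\hat\theta^0\})\to1$.*

The next two theorems are the main result. Let $\gamma^*$ be given by (1.1). When $p\ge n^{1+c}$, it has order $1/(T\log T)$.

**3.2. Theorem.** *Consider the linear or logistic model under $(A_2)$–$(A_5)$, with $p\ge n^{1+c}$ for some $c>0$. If $\gamma\ge(1+\epsilon)\gamma^*$ for a fixed $\epsilon>0$, then*
$$\Pr(\mathcal K_n=\{\hat\theta^0\})\to1.$$

**3.3. Theorem.** *Consider the linear or logistic model under $(A_3)$, with $x\sim N(0,I_p)$, with $\|\theta^*\|=\vartheta>0$ fixed, and with $p\ge n^{2+c}$ for some $c>0$. Suppose $0\le\gamma\le(1-\epsilon)\gamma^*$ for a fixed $\epsilon\in(0,1)$. Then there is $c'>0$ such that w.h.p. $Q_n$ has more than $e^n$ strict local maximizers, each with at least $c'n\log T/\log p$ coefficients outside $S$ that exceed $a\lambda$ in absolute value.*

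The designs of Theorem 3.3 satisfy $(A_2)$, $(A_5)$ and, whenever $\gamma\to0$, also $(A_4)$. For these designs the number of local maximizers therefore falls from more than $e^n$ to exactly one as $\gamma/\gamma^*$ crosses $1$. The spurious maximizers are inconsistent, since their distance from $\theta^*$ is at least of order $\sqrt{T\log T}$.

## 4. Numerical values of the threshold

If $p=n^\beta$ with $\beta>1$ and $\lambda=n^{-\alpha}$ with $0<\alpha<1/2$, then
$$\gamma^*\sim\frac{\Psi}{a^2}\Big\{1+\frac{2(\beta-1)}{1-2\alpha}\Big\}n^{2\alpha-1}.$$
Table 1 evaluates this formula; it is not a simulation.

**Table 1.** Asymptotic thresholds for $a=3.7$ and $p=n^3$. Concavity of $Q_n$ would require $\gamma\ge0.370$.

| $\lambda$ | Linear | Logistic |
|---|---|---|
| $n^{-0.2}$ | $0.140\,n^{-0.6}$ | $0.156\,n^{-0.6}$ |
| $n^{-0.3}$ | $0.201\,n^{-0.4}$ | $0.224\,n^{-0.4}$ |
| $n^{-0.4}$ | $0.383\,n^{-0.2}$ | $0.427\,n^{-0.2}$ |

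In the setting of Theorem 3.3, the tuning $\gamma=o(\lambda)$ of [3] is thus compatible with a unique local maximizer exactly when $\alpha<1/3$.

## 5. Conclusion and discussion

Under our conditions, a ridge term far too small to make the criterion concave removes every spurious stationary point. Above the threshold, any algorithm that converges to a stationary point returns the oracle ridge estimator w.h.p., whatever its starting value.

The results have limits. The conditions in [3] are formulated for general likelihoods with moment bounds, whereas we treat regression models with sub-Gaussian designs and bounded signal norm. Condition $(A_1)$ excludes Poisson regression. Unlike [11], we need the two ratios in $(A_3)$ to diverge. Necessity of $\gamma^*$ for correlated designs, or for $p\le n^2$, is not proved here.

## Appendix A

We use the Hoeffding, Bernstein and Gaussian concentration inequalities. We also use that, for $t\le1$, the unit sphere of $\mathbb R^k$ has a $t$-net with at most $(3/t)^k$ points; see [15].

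For a unit vector $v$, the variable $|x^Tv|$ is stochastically dominated by $C(1+|N(0,1)|)$. Since $\|\cdot\|_q$ is 1-Lipschitz for $q\ge2$, Gaussian concentration gives
$$\Pr\{\|Xv\|_q>C(n^{1/q}+t)\}\le e^{-t^2},\qquad q=2,3.\tag{A.1}$$
Write $r^*=r(\theta^*)$. By $(A_1)$, its entries are centred and sub-Gaussian given $X$.

**Lemma 1.** *Under $(A_1)$–$(A_3)$ there are $\kappa,C>0$ such that, for every sufficiently small fixed $c_0>0$ and $m=\lfloor c_0n/\log p\rfloor$, the following hold w.h.p.*

*(a) $\|Xv\|\le C(\sqrt n+\sqrt{\|v\|_0\log p})\|v\|$ for all $v$.*

*(b) $\|X^Tr^*\|_\infty/n\le C\sqrt{\log p/n}$.*

*(c) $v^T\nabla^2F(\theta)v\ge\kappa\|v\|^2$ whenever $\|v\|_0,\|\theta\|_0\le2m$ and $\|\theta\|\le M+1$.*

*(d) $\|r(\theta)\|^2/(2Mn)\le F(\theta)-F(0)+C$ for all $\theta$.*

*Proof.* For (a), apply (A.1) on a $1/2$-net of each coordinate sphere and take a union bound over supports. Part (b) follows from Bernstein's inequality, since $\log p=o(n)$.

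For (c), condition $(A_2)$ and Hölder's inequality give $E|x^Tv|\ge c$ for unit $v$. So $\|Xv\|_1\ge cn/2$ except with probability $e^{-c'n}$. Nets of small constant mesh on the $2m$-dimensional coordinate spheres have at most $(Cp)^{2m}\le e^{c'n/2}$ points in total, if $c_0$ is small. Together with (a), this gives $\|Xv\|_1\ge cn/4$ and $\|Xv\|^2\le Cn$ for all $2m$-sparse unit $v$.

By Cauchy–Schwarz, $|x_i^Tv|\ge c_1$ for at least $c_1n$ indices, for some constant $c_1>0$. By (a), $|x_i^T\theta|\le C$ for all but $c_1n/2$ indices. Since $b''$ is positive and continuous, (c) follows.

For (d), let $D(y,t)=\sup_u\{yu-b(u)\}-yt+b(t)$. Taking $u=t+(y-b'(t))/M$ shows that $D(y,t)\ge(y-b'(t))^2/(2M)$. Moreover,
$$F(\theta)-F(0)=\frac1n\sum_i\{D(Y_i,x_i^T\theta)-D(Y_i,0)\}.$$
Given $x$, the function $D(\cdot,x^T\theta^*)$ is the Cramér transform of $Y$. Chernoff's bound on each side of the mean therefore gives $\Pr\{D(Y,x^T\theta^*)>t\}\le2e^{-t}$. Also,
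$$0\le D(Y_i,0)\le D(Y_i,x_i^T\theta^*)+|r_i^*x_i^T\theta^*|+M(x_i^T\theta^*)^2/2.$$
Thus $D(Y_i,0)$ has a bounded second moment, and Chebyshev's inequality gives (d). □

**Lemma 2.** *Under $(A_1)$–$(A_4)$, w.h.p. $\hat\theta^0$ exists, is unique and is stationary. Moreover,*
$$\|\hat\theta^0-\bar\theta\|=O_p(\sqrt{s/n}),\qquad\|\hat\theta^0-\bar\theta\|_\infty=o_p(\lambda),\qquad\|d(\hat\theta^0)\|_\infty=o_p(\lambda).$$

*Proof.* Let $\bar d=Ed(\bar\theta)$. Then $\bar d_S=0$ and $E\|d_S(\bar\theta)\|^2\le Cs/n$. Convexity and Lemma 1(c) give existence, uniqueness and the first bound.

Put $h=\hat\theta^0-\bar\theta$, $\hat H=\nabla^2F(\bar\theta)$ and $H=E\hat H$. For any $w$, Taylor's formula and Hölder's inequality give
$$\big|w^T\{d(\hat\theta^0)-\bar d+(H+\gamma I)h\}\big|\le|w^T\{d(\bar\theta)-\bar d\}|+|w^T(\hat H-H)h|+\frac M{2n}\|Xw\|_3\|Xh\|_3^2.$$
Consider $p$ deterministic vectors $w$ of bounded norm. Use Bernstein's inequality, (A.1), a $1/2$-net of the unit sphere of $\mathbb R^S$, and $s\le n^{2/3}$. Uniformly over these $w$, the three terms on the right are
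$$O_p\Big(\sqrt{\tfrac{\log p}n}\Big),\qquad O_p\Big(\sqrt{\tfrac{s+\log p}n}\sqrt{\tfrac sn}\Big),\qquad O_p\Big(\tfrac sn+\tfrac s{n^{5/6}}\sqrt{\tfrac{\log p}n}\Big).$$
Each is $o_p(\lambda)$ by $(A_3)$ and (3.1).

Let $V=H_{SS}+\gamma I$, let $e_j$ be the coordinate vectors, and extend vectors on $S$ by zero. For $j\in S$, take $w=V^{-1}e_j$; the left side is then $|h_j|$. For $j\notin S$, take $w=e_j-V^{-1}H_{Sj}$; the left side is then $|d_j(\hat\theta^0)-\bar d_j|$. These vectors have bounded norm because the eigenvalues of $H$ lie in $[c,C]$. Condition $(A_4)$ now gives the remaining bounds and (2.3). □

**Lemma 3.** *Assume $(A_1)$–$(A_4)$, take $c_0$ small, and fix $\eta\in(0,1)$. W.h.p. every $\theta\in\mathcal K_n$ satisfies the following.*

*(a) $\gamma\|\theta\|^2+\|r(\theta)\|^2/n\le C$.*

*(b) At most $C/(\eta\lambda)^2$ indices have $0<|\theta_j|\le(1-\eta)a\lambda$.*

*(c) If $\|\theta\|_0\le m$, then $\theta=\hat\theta^0$.*

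*Proof.* By (2.3), $\theta^Td(\theta)\ge0$. With convexity of $F$, this gives
$$\gamma\|\theta\|^2\le(X\theta)^Tr(\theta)/n\le F(0)-F(\theta).\tag{A.2}$$
Part (a) follows from Lemma 1(d).

Let $A$ consist of at most $m$ of the indices in (b). For $j\in A$, (2.2) and (2.3) give $|X_j^Tr(\theta)|/n\ge\eta\lambda$. Hence
$$\eta^2\lambda^2|A|\le\|X_A\|^2\|r(\theta)\|^2/n^2\le C.$$
Since $m\lambda^2\to\infty$, the case $|A|=m$ is impossible. This proves (b).

For (c), note that $s\le m$ eventually. First put $\Delta=\theta-\theta^*$. Convexity and Lemma 1(b,c) give
$$\kappa\min(\|\Delta\|,\|\Delta\|^2)\le\Delta^T\{X^Tr^*/n-\gamma\theta-d(\theta)\}\le(C\sqrt{c_0}+\gamma M+\lambda\sqrt s)\|\Delta\|.$$
For small $c_0$ and large $n$, it follows that
$$\|\theta-\theta^*\|<1.\tag{A.3}$$
Now put $\Delta=\theta-\hat\theta^0$. Both points have norm at most $M+1$, so Lemma 1(c) gives
$$\kappa\|\Delta\|^2\le\sum_j\Delta_j\{d_j(\hat\theta^0)-d_j(\theta)\}.$$
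By Lemma 2 and $(A_4)$, there is $\nu_n\to0$ such that w.h.p. $\|d(\hat\theta^0)\|_\infty\le\nu_n\lambda$ and $\min_{j\in S}|\hat\theta_j^0|\ge(a+1/\nu_n)\lambda$.

If $j\in S$, the summand vanishes unless $|\theta_j|<a\lambda$. In that case $|\Delta_j|\ge\lambda/\nu_n$, so the summand is at most $\lambda|\Delta_j|\le\nu_n\Delta_j^2$.

If $j\notin S$, the summand is at most $|\theta_j|\{\nu_n\lambda-P_\lambda'(|\theta_j|)\}$. This is nonpositive when $|\theta_j|\le\lambda$, and at most $\nu_n\Delta_j^2$ otherwise.

Therefore $\kappa\|\Delta\|^2\le\nu_n\|\Delta\|^2$, and $\Delta=0$. □

From now on, write
$$\ell=\log T,\qquad L=\log(p/n),\qquad k^*=\frac{n\ell}{\ell+2L},\qquad\text{so that}\qquad\gamma^*=\frac\Psi{a^2\lambda^2k^*}.$$
Eventually $\ell\le\log n$. Thus $p\ge n^{1+c}$ implies $k^*\asymp n\ell/\log p$ and $m/k^*\asymp1/\ell$.

**Lemma 4.** *Assume $(A_1)$–$(A_3)$, $(A_5)$ and $p\ge n^{1+c}$. Fix $\eta>0$ and put $t=\ell^2/\sqrt T$. W.h.p., for every integer $k\in[m,k^*]$ and every $k$-sparse unit vector $v$,*
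$$\#\{i:|x_i^Tv|\le t\}<(1+\eta)nk/k^*.$$

*Proof.* Take a $T^{-1/2}$-net of each $k$-dimensional coordinate sphere, and let $v'$ be a net point approximating $v$. Lemma 1(a) gives $\|X(v-v')\|^2\le Cn\ell/T$. So at most $Cn/\ell^3=o(nk/k^*)$ indices have $|x_i^T(v-v')|>t$.

If the claim fails, some net point therefore has $|x_i^Tv'|\le2t$ for at least $N=\lceil(1+\eta/2)nk/k^*\rceil$ indices. We may assume $N\le n$. By $(A_5)$, this event has probability at most
$$\binom pk(3\sqrt T)^k\binom nN(2Mt)^N.$$
Since $k\le N\le n$ and $N\ge cn/\ell$, we have $k\log(en/k)\le N\log(en/N)\le CN\log\ell$. The logarithm of the bound is therefore at most
$$k\Big(L+\frac\ell2\Big)-\frac{N\ell}2+CN\log\ell=\frac\ell2\Big(\frac{nk}{k^*}-N\Big)+CN\log\ell\le-cN\ell\le-c'n.$$
Summing over $k\le n$ completes the proof. □

## Appendix B. Proofs of the theorems

### Proof of Theorem 3.1

Let $\theta$ be stationary with $Q_n(\theta)\ge Q_n(0)$. Lemma 1(d) gives $\sum_jP_\lambda(|\theta_j|)\le C$. Since $P_\lambda(a\lambda/2)\ge a\lambda^2/4$, at most $C/\lambda^2$ coordinates exceed $a\lambda/2$ in absolute value. Lemma 3(b) with $\eta=1/2$ then gives $\|\theta\|_0\le C/\lambda^2\le m$. By Lemma 3(c), $\theta=\hat\theta^0$.

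For (i), it remains to show that a global maximizer exists. If $\gamma>0$, this holds because $F$ is bounded below. If $\gamma=0$, note that the sparsity bound above and (A.3) use only the event of Lemma 1. They therefore apply to the global maximizers at every small ridge level $\gamma'>0$. These maximizers stay in a compact ball, and any limit point as $\gamma'\downarrow0$ maximizes $Q_n$.

For (ii), Lemma 3(b,c) shows that a stationary point other than $\hat\theta^0$ has at least $m/2$ coordinates exceeding $a\lambda/2$ in absolute value. Lemma 3(a) then gives $\gamma ma^2\lambda^2/8\le C$. This contradicts $\gamma\ge C_0/T$ when $C_0$ is large. □

### Proof of Theorem 3.2

Choose $\eta>0$ with $(1+\epsilon)(1-\eta)^3\ge1+2\eta$. Suppose $\theta\ne\hat\theta^0$ is stationary, and let $k=\|\theta\|_0$. By Lemma 3, $k>m$, and all but $o(k)$ of the nonzero coordinates exceed $(1-\eta)a\lambda$ in absolute value. Hence
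$$\|\theta\|^2\ge(1-\eta)^3a^2\lambda^2k\ge cT,\qquad\gamma\|\theta\|^2\ge(1+2\eta)\Psi k/k^*.\tag{B.1}$$
Let $N=\#\{i:|x_i^T\theta|\le\ell\}$. We claim that w.h.p., uniformly over stationary points,
$$\gamma\|\theta\|^2\le(\Psi+o(1))N/n+o(1/\ell).\tag{B.2}$$

*Logistic model.* Let $\sigma_i=2Y_i-1$ and $g(t)=t/(1+e^t)$. Then (A.2) gives
$$\gamma\|\theta\|^2\le\frac1n\sum_ig(\sigma_ix_i^T\theta).$$
The maximum of $g$ is attained at $t_0=1+W(1/e)$ and equals $W(1/e)=\Psi$. For $|t|>\ell$ we have $g(t)\le\ell e^{-\ell}$. This proves (B.2).

*Linear model.* Let $u=X(\theta-\theta^*)$. By (A.2) and (2.3),
$$\gamma\|\theta\|^2\le\frac{u^T(r^*-u)}n+\theta^{*T}\{\gamma\theta+d(\theta)\}\le\frac{\|r^*\|^2}{4n}+M(\gamma\|\theta\|+\lambda\sqrt s).$$
Lemma 3(a) gives $\gamma\|\theta\|\le C\sqrt\gamma$, so the right side is $1/4+o_p(1)$. Also $\|X\theta\|\le\|Y\|+\|r(\theta)\|\le C\sqrt n$ w.h.p., so $N/n\ge1-C/\ell^2$. This proves (B.2).

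Since $k/k^*\ge c/\ell$, (B.1) and (B.2) imply $N\ge(1+\eta)nk/k^*$. In particular $k\le k^*$. At these $N$ indices, the unit vector $v=\theta/\|\theta\|$ satisfies $|x_i^Tv|\le C\ell/\sqrt T\le\ell^2/\sqrt T$. This contradicts Lemma 4. By Lemma 2, $\hat\theta^0$ itself is stationary. □

### Proof of Theorem 3.3

We alter the law of the irrelevant columns so that a spurious maximizer is present, and show that the alteration is negligible in total variation.

**Step 1. Parameters and target residuals.** Put $z_i=x_i^T\theta^*/\vartheta$. In the linear model let $J=\{1,\dots,n\}$. In the logistic model, draw $Y_i'$ as a conditionally independent copy of $Y_i$ given $z_i$, and let $J=\{i:Y_i\ne Y_i'\}$. Then $\pi=\Pr(i\in J)>0$ is a constant, and $n_1=|J|=(\pi+o_p(1))n$.

Fix $\eta\in(0,1/20]$ with $(1-\epsilon)(1+3\eta)^3<1$, and set
$$k=\lceil(1+3\eta)\pi k^*\rceil,\qquad R=(1+3\eta)a\lambda\sqrt k,\qquad\delta=1/\ell,\qquad\tau=\delta/R.$$
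Since $\ell\le L$, we have $k^*\le n/3$. Hence $k+s\le0.4n_1$ w.h.p., and
$$k^*L=(n-k^*)\ell/2\ge n\ell/3.\tag{B.3}$$
Also $R^2\asymp T\ell$, so $\log(1/\tau)=(1/2+o(1))\ell$. Finally, $\limsup\gamma R^2\le\pi\Psi$. It suffices to argue along subsequences, so we assume $\gamma R^2\to\pi\chi$ for some $\chi\in[0,\Psi]$.

Using independent auxiliary variables, define $u_i$ as follows.

* In the linear model, $u_i=r_i^*/2+(1/4-\chi)^{1/2}N_i$, where $N_i\sim N(0,1)$.
* In the logistic model, $u_i=\sigma_it_i-\vartheta z_i$, where $t_i\in\{t_0,-t_0\}$ and $Eg(t_i)=\chi$. This is possible because $g(-t_0)<0\le\chi\le g(t_0)$.

Put $r_i^\dagger=1\{i\in J\}\{Y_i-b'(\vartheta z_i+u_i)\}$. In both models,
$$Ez_ir_i^\dagger=0,\qquad Eu_ir_i^\dagger=\pi\chi,\qquad E\big[1\{i\in J\}(z_i,u_i)^T(z_i,u_i)\big]\succ0.\tag{B.4}$$
The linear case is a direct calculation. In the logistic case, $r_i^\dagger=\sigma_i/(1+e^{t_i})$ on $J$, and $\sigma_i$ is a fair sign given $z_i$ and $i\in J$; this gives (B.4).

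**Step 2. The planted law.** Let $\mathcal G$ be generated by $X_S$, $Y$ and the auxiliary variables. Given $\mathcal G$, the $q=p-s$ irrelevant columns are independent and standard Gaussian. The planted law $\widetilde\Pr$ keeps the law of $\mathcal G$ and generates these columns as follows.

Choose a uniformly random $k$-subset $A$ of $S^c$. Choose $\xi\in\mathbb R^A$ uniformly from
$$\mathcal F=\{\xi:\|\xi\|=1,\ 1-\eta\le\sqrt k\,\xi_j\le2\text{ for all }j\}.$$
This set has normalized surface measure at least $c^k$, because a Gaussian vector with all entries in $[1-\eta,1]$ has its direction in $\mathcal F$.

Draw independent variables $\zeta_i$. For $i\in J$, let $\zeta_i\sim N(u_i/R,\tau^2)$. For $i\notin J$, let $\zeta_i$ be standard normal conditioned on $\sigma_i\zeta_i\ge1$. Let the columns of $O$ form an orthonormal basis of $\xi^\perp$, and let $G$ be an independent $n\times(k-1)$ standard Gaussian matrix. Set
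$$X_A=\zeta\xi^T+BGO^T,\qquad B=I-(1-\delta)\frac{r^\dagger r^{\dagger T}}{\|r^\dagger\|^2},$$
with $B=I$ if $r^\dagger=0$. The other irrelevant columns remain independent and standard Gaussian.

Let $f_{A,\xi}$ be the likelihood ratio of this law to the original one, given $\mathcal G,A,\xi$. Put $f_A=E_\xi f_{A,\xi}$ and $\Lambda=\binom qk^{-1}\sum_Af_A$.

**Step 3. The two laws are close.** Let $E_0$ denote expectation under the original law given $\mathcal G$. We work on a $\mathcal G$-event of probability tending to one on which $r^\dagger\ne0$, $\|u_J\|^2\le nR^2$ and $n_1=(\pi+o(1))n$.

Rotate the rows indexed by $J$ so that $r^\dagger$ points along the first of them. Given $\mathcal G,A,\xi$, the rows of $X_A$ are then independent, and they are of three types.

* The first row in $J$ is $N(\mu_1\xi,\ \tau^2\xi\xi^T+\delta^2(I-\xi\xi^T))$.
* The other rows in $J$ are $N(\mu_i\xi,\ I-\omega\xi\xi^T)$, where $\omega=1-\tau^2$.
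* Each row outside $J$ has a likelihood ratio that is at most 7 and depends only on its component along $\xi$.

Here $\sum_i\mu_i^2=\|u_J\|^2/R^2\le n$. If $0\prec\Sigma\preceq I$, the likelihood ratio of $N(\mu,\Sigma)$ to $N(0,I)$ has second moment
$$\det\{\Sigma(2I-\Sigma)\}^{-1/2}\exp\{\mu^T(2I-\Sigma)^{-1}\mu\}\le(\det\Sigma)^{-1/2}e^{\|\mu\|^2}.\tag{B.5}$$

*Small overlaps.* Suppose $U=A\cap A'$ has $j\le(1-\eta)k$ elements, and put $\alpha=\|\xi_U\|^2$. Then $\alpha\le4j/k$ and $1-\alpha\ge\eta/4$. The conditional expectation $E_0(f_{A,\xi}\mid X_U)$ is the likelihood ratio of the marginal law of $X_U$, and it factors over rows.

By (B.5), the rows in $J$ contribute at most $\delta^{-j}(1-\alpha)^{-n_1/2}e^{n\alpha}$ to its second moment. A row outside $J$ contributes at most $1+7\alpha$, because conditioning multiplies its Hermite coefficient of degree $h$ by $\alpha^{h/2}$. Thus the second moment is at most $K^j$, where $K=\delta^{-1}e^{Cn/k}$. Conditional independence given $X_U$ and Cauchy–Schwarz give
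$$E_0f_{A,\xi}f_{A',\xi'}\le K^j.\tag{B.6}$$
Since $n/k=O(\log p/\ell)$ and $\delta^{-1}\le\log n$, we have $K=p^{o(1)}$.

*Large overlaps.* Here we use $E_0f_Af_{A'}\le E_0f_A^2$. Let $\xi,\xi'\in\mathcal F$ and $\rho=\xi^T\xi'\in[0,1]$. By Gaussian integration, a row of the second type contributes to $E_0f_{A,\xi}f_{A,\xi'}$ the factor
$$(1-\omega^2\rho^2)^{-1/2}\exp\{\rho\mu_i^2/(1+\omega\rho)\}.$$
By (B.5) and Cauchy–Schwarz, the first row contributes at most $\tau^{-1}\delta^{-k}e^{\mu_1^2}$. Each row outside $J$ contributes at most 7. Hence
$$E_0f_{A,\xi}f_{A,\xi'}\le C^n\delta^{-k}\tau^{-1}(1-\omega^2\rho^2)^{-(n_1-1)/2}.$$
For independent uniform $\xi,\xi'\in\mathcal F$, the density of $\rho$ is at most $C^k(1-\rho^2)^{(k-3)/2}$. Also $1-\omega^2\rho^2\ge\max(1-\rho^2,\tau^2)$. Integrating over $\rho$, and using $k\ge\pi k^*$ and (B.3), we obtain
$$E_0f_A^2\le C^n\delta^{-k}\tau^{-(n_1-k+3)}\le\exp\{\pi k^*L+o(n\ell)\}.\tag{B.7}$$

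*Summation.* For independent $A,A'$ we have $\Pr(|A\cap A'|\ge j)\le\binom kj(k/q)^j$. Moreover $k/q\le e^{-L}$ and $(1-\eta)k\ge(1+\eta)\pi k^*$. By (B.6) and (B.7),
$$E_0\Lambda^2\le(1+kK/q)^k+2^k\exp\{-\eta\pi k^*L+o(n\ell)\}.$$
The first term tends to one because $p\ge n^{2+c}$ gives $k^2K/q\to0$. The second tends to zero by (B.3). Since $E_0\Lambda=1$, we get $E_0|\Lambda-1|\to0$. The total variation distance between the two laws of the data therefore tends to zero.

**Step 4. The planted support carries a local maximizer.** All probabilities in this step refer to $\widetilde\Pr$. Write $X_S=z\theta_S^{*T}/\vartheta+G_SO_S^T$, where the columns of $O_S$ form an orthonormal basis of the complement of $\theta_S^*$ in $\mathbb R^S$. The matrices $G_S$ and $G$ are independent and standard Gaussian, and they are independent of $(z,Y,J,u,\zeta)$. The block $G_S$ is absent if $s=1$.

Parametrize vectors supported on $S\cup A$ by $\phi=(\phi_1,\phi_2,w_S,w_A)$, where
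$$\theta_S=\phi_1\theta_S^*/\vartheta+O_Sw_S,\qquad\theta_A=\phi_2R\xi+Ow_A.$$
Then $X\theta=Z\phi$ with $Z=[z,\ R\zeta,\ G_S,\ BG]$. Define
$$\Phi(\phi)=F(\theta)+\frac\gamma2\big(\phi_1^2+R^2\phi_2^2+\|w_S\|^2+\|w_A\|^2\big).$$
Let $\mathcal B$ be the closed unit ball around $\phi^0=(\vartheta,1,0,0)$.

*Curvature.* We show that $\nabla^2\Phi\succeq cI$ on $\mathcal B$ w.h.p. Recall from [2] that the singular values of an $N\times h$ standard Gaussian matrix, $N\ge h$, lie within $\sqrt h+t$ of $\sqrt N$ except with probability $2e^{-t^2/2}$. Together with the law of large numbers, this shows that the row submatrix $Z_J$ has norm at most $C\sqrt n$ w.h.p.

Let $\nu>0$ be a small constant, and let $J'\subset J$ omit at most $\nu n$ rows. Split a vector as $v=(v_1,v_2)$ with $v_1\in\mathbb R^2$. Let $\Pi$ project $\mathbb R^{J'}$ onto the orthogonal complement of the restrictions of $z,\zeta,r^\dagger$. Then
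$$\Pi Z_{J'}v=\Pi[G_S,G]_{J'}v_2.$$
Since $k+s\le0.4n_1$, it follows that $\|Z_{J'}v\|\ge c\sqrt n\|v_2\|$ for all $v$, except with probability $2e^{-c'n}$. Here $c'$ does not depend on small $\nu$. There are at most $(e/\nu)^{\nu n}$ sets $J'$, so for small $\nu$ the bound holds for all of them w.h.p.

By (B.4), the Gram matrix of the first two columns of $Z_J/\sqrt n$ has a positive definite limit. Deleting $\nu n$ rows changes it by at most $C\sqrt\nu$, by Cauchy–Schwarz and bounded empirical fourth moments. Hence we also have $\|Z_{J'}v\|\ge c\sqrt n\|v_1\|-C\sqrt n\|v_2\|$. The two bounds together give $\|Z_{J'}v\|\ge c\sqrt n\|v\|$.

For $\phi\in\mathcal B$, all but $\nu n$ rows in $J$ satisfy $|(Z\phi)_i|\le C/\sqrt\nu$. On those rows $b''$ is bounded below, which proves the curvature claim.

*Gradient at $\phi^0$.* Let $\tilde r$ be the residual vector at $\phi^0$. For $i\in J$, we have $R\zeta_i-u_i\sim N(0,\delta^2)$ and $|\tilde r_i-r_i^\dagger|\le|R\zeta_i-u_i|$. For $i\notin J$, we have $|\tilde r_i|\le\exp(\vartheta|z_i|-R|\zeta_i|)$ and $|\zeta_i|\ge1$. Consequently
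$$\|\tilde r-r^\dagger\|=o_p(\sqrt n),\qquad\frac1n\sum_{i\notin J}|R\zeta_i\tilde r_i|=O_p(Re^{-R}),\qquad\|B\tilde r\|=o_p(\sqrt n).$$
The four blocks of $-\nabla\Phi(\phi^0)$ are
$$\frac{z^T\tilde r}n-\gamma\vartheta,\qquad\frac{R\zeta^T\tilde r}n-\gamma R^2,\qquad\frac{G_S^T\tilde r}n,\qquad\frac{G^TB\tilde r}n.$$
The first two are $o_p(1)$ by (B.4), since $\gamma\to0$ and $\gamma R^2\to\pi\chi$. The third is $O_p(\sqrt{s/n})$ by independence. The fourth is $o_p(1)$ because $\|G\|=O_p(\sqrt n)$.

The minimizer $\hat\phi$ of $\Phi$ on $\mathcal B$ therefore satisfies $\|\hat\phi-\phi^0\|=o_p(1)$. W.h.p. it is interior, and so it is the unique global minimizer of the convex function $\Phi$.

*Coordinates.* Let $\phi'$ minimize $\Phi$ on $\mathcal B\cap\{w_A=0\}$. It is also within $o_p(1)$ of $\phi^0$. Its residual vector $r'$ has norm $O_p(\sqrt n)$, and $Br'$ is independent of $G$. W.h.p. the only nonzero block of $\nabla\Phi(\phi')$ is $-G^TBr'/n$, which has norm $O_p(\sqrt{k/n})$. Strong convexity gives $\|\hat w_A\|=O_p(\sqrt{k/n})$. The same argument with the constraint $w_S=0$ gives $\|\hat w_S\|=O_p(\sqrt{s/n})$.

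Multiplying $G$ or $G_S$ on the right by an orthogonal matrix preserves its law and rotates $\hat w_A$ or $\hat w_S$. Each of these vectors thus has a uniformly distributed direction, given $A$ and $\xi$. Concentration on the sphere yields
$$\|O\hat w_A\|_\infty+\|O_S\hat w_S\|_\infty=O_p(\sqrt{\log n/n})=o_p(\lambda).$$
Let $\hat\theta$ correspond to $\hat\phi$. Uniformly in $j$,
$$\hat\theta_j\ge\{(1+3\eta)(1-\eta)-o_p(1)\}a\lambda\quad(j\in A),\qquad\hat\theta_j=(1+o_p(1))\theta_j^*+o_p(\lambda)\quad(j\in S).$$
So w.h.p. $|\hat\theta_j|>a\lambda$ throughout $S\cup A$. The remaining columns are independent of $r(\hat\theta)$, whose norm is $O_p(\sqrt n)$. Hence
$$\max_{j\notin S\cup A}|d_j(\hat\theta)|=O_p(\sqrt{\log p/n}),$$
and this is below $\lambda/2$ w.h.p.

*Local optimality.* Perturb $\hat\theta$ by a small vector $h\ne0$, and let $h'$ be the part of $h$ outside $S\cup A$. By convexity, $F+\gamma\|\cdot\|^2/2$ falls by at most $\lambda\|h'\|_1/2$. The SCAD term is unchanged on $S\cup A$, and elsewhere it rises by at least $3\lambda\|h'\|_1/4$. So $Q_n$ strictly decreases if $h'\ne0$. If $h'=0$, it strictly decreases because $\hat\phi$ is the unique minimizer of $\Phi$. Thus $\hat\theta$ is a strict local maximizer.

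**Step 5. Counting.** Call a $k$-subset $A'$ of $S^c$ *good* if $Q_n$ has a strict local maximizer with support $S\cup A'$ whose nonzero coordinates all exceed $a\lambda$ in absolute value. Let $\mathcal N$ be the number of good sets. By Cauchy–Schwarz,
$$\widetilde\Pr(A\text{ is good},\ \mathcal N\le e^n\mid\mathcal G)=\binom qk^{-1}E_0\Big[1\{\mathcal N\le e^n\}\sum_{A'\text{ good}}f_{A'}\Big]\le\Big\{e^n\binom qk^{-1}E_0f_A^2\Big\}^{1/2}.$$
Since $\binom qk\ge e^{kL}$, this tends to zero on the event of Step 3, by (B.3) and (B.7). Step 4 shows that $\widetilde\Pr(A\text{ is good})\to1$. Hence $\widetilde\Pr(\mathcal N>e^n)\to1$, and Step 3 gives $\Pr(\mathcal N>e^n)\to1$.

Distinct good sets give distinct maximizers, and $k\asymp n\log T/\log p$. This proves the theorem. □
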